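# A Provenance-Aware Jury Theorem for Online Rating Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The provenance of ratings restricts which sets of votes a coalition can control. We ask how reliable a rating system can be when these sets form an arbitrary known family. In our model each vote is uninformed, independently, with a known probability $\eta<1/2$, and an adversary casts both the uninformed and the controlled votes. We define a convex program $\tau(q)$ that assigns trust to committees of votes. We prove that the least error probability of any deterministic rule lies between $\frac12\tau(\eta/(1-\eta))$ and $\tau(2\sqrt{\eta(1-\eta)})$. No loss depends on the number of votes, items, levels or coalitions, and the coalition may be chosen before or after the noise is drawn. For a yes/no question the same bounds hold when honest voters simply make independent mistakes. This gives a necessary and sufficient condition for Condorcet's jury theorem to survive collusion. Examples show that the gap between the two arguments of $\tau$ is essentially unavoidable. The program has exponential size in general.

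*Keywords:* reputation system, rating provenance, collusion, jury theorem, expectation threshold

## 1. Introduction

Online rating systems rest on the principle behind Condorcet's jury theorem: many independent votes, each somewhat better than a coin toss, yield an almost certain verdict. Collusion undermines this principle. Iterative methods such as Rating through Voting [1] respond by giving more influence to users who agree with the community. Rezvani, Ignjatovic and Bertino [2] extend that method with distances between levels, multiple aspects, and weights derived from the provenance of each rating. They choose these weights by hand and assess robustness by experiment.

This leaves open what provenance can achieve. Its role is to restrict the attacker. An account ties many votes together, a credential may be usable only once, and some kinds of users are harder to impersonate than others. We describe all such knowledge by the family of vote sets that a coalition might control.

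Fixed weights do not exhaust this knowledge. Place seven groups of $t$ voters on the points of the Fano plane, and let a coalition control the four groups outside any one line. For every weighting, some coalition holds at least $4/7$ of the weight, so every weighted majority can be overruled. Yet any two lines meet, and the rule of Section 3 errs with probability exponentially small in $t$.

When honest voters never err, the answer is classical: a verdict is possible exactly when no two coalitions cover all voters [3]. With noisy voters this condition no longer suffices, because the coalition can exploit the noise.

In this paper we give an answer for noisy voters and every family of coalitions. The family and the noise rates are assumed known. Our results are as follows.

1. One convex program bounds the optimal error probability from both sides (Theorem 3.2). The theorem covers any finite collection of items, aspects and levels, and both static and adaptive coalitions. It lets the adversary cast the uninformed votes.
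2. For a yes/no question, this last power is worthless: independent mistakes give exactly the same optimal error (Theorem 4.2).
3. The jury theorem holds for a sequence of provenance structures if and only if the value of the program tends to zero for every $q<1$ (Corollary 4.3).
4. For one real-valued score with independent $\sigma$-subgaussian noise, the same program determines the optimal accuracy within a factor of three when that accuracy is at least of order $\sigma$. The failure probabilities in the two bounds agree within a factor of four (Theorem 4.4).

The program determines the critical competence only up to roughly a square, and Section 5 shows that no bound in terms of its threshold can do much better. When the coalitions are the independent sets of a matroid and the voters' margin over $1/2$ is at most $1/4$, we determine the critical margin within a constant factor.

Section 2 sets up the model. Section 3 presents the aggregation rule, and Section 4 proves that no rule is substantially better. Section 5 evaluates the bounds on specific structures. Section 6 discusses related work, and Section 7 concludes.

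## 2. Preliminaries and Problem Statement

**2.1. Basic Concepts and Notation.** The system receives $n$ votes $z_1,\dots,z_n$ from a finite alphabet $\Sigma$. The true ratings form a *state* $\theta$ in a finite set $\Theta$. For each vote $i$ and state $\theta$, a nonempty set $K_i(\theta)\subseteq\Sigma$ lists the *accurate* reports.

A symmetric, irreflexive relation specifies which pairs of states are *far*. A *rule* maps $z\in\Sigma^n$ to a subset of $\Theta$ that contains no far pair. It *errs* if this subset misses the true state.

In a *yes/no question*, $\Theta=\Sigma=\{0,1\}$, $K_i(\theta)=\{\theta\}$, and the two states are far. We may then regard a rule as a function $\{0,1\}^n\to\{0,1\}$.

In a multi-dimensional system such as that of [2], $\theta$ assigns a level to each aspect of each item. The set $K_i(\theta)$ can consist of the levels within a given distance of the true one. If "far" means at distance greater than $2\rho$ in some metric, then an estimator of accuracy $\rho$ yields a rule, and a rule yields an estimator of accuracy $2\rho$.

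For $q\in(0,1]^n$ and $S\subseteq[n]$ we write $q^S=\prod_{i\in S}q_i$. A scalar $q$ stands for a constant vector. Logarithms are natural.

**2.2. Provenance and Unfair Votes.** A *plan* is a nonempty family of subsets of $[n]$, called *coalitions*. A *provenance structure* is a nonempty collection of plans. A *scenario* $u=(\theta,\mathcal P)$ consists of a state and a plan. Once the scenario is fixed, the votes are produced as follows.

1. Each vote $i$ is *uninformed* independently with probability $\eta_i\in(0,1/2)$. Let $X$ be the set of uninformed votes.
2. The adversary sees $X$ and picks a coalition $B\in\mathcal P$.
3. The adversary picks any $z$ with $z_i\in K_i(\theta)$ for all $i\notin X\cup B$.

If every plan consists of one coalition, the adversary is *static*. If there is only one plan, the adversary is *adaptive*. We write

$$a_i=\frac{\eta_i}{1-\eta_i},\qquad b_i=2\sqrt{\eta_i(1-\eta_i)}.$$

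Both numbers lie in $(0,1)$. Both tend to $0$ as $\eta_i\to0$ and to $1$ as $\eta_i\to1/2$.

**2.3. Problem Statement.** Let $\mathrm{err}$ be the minimum, over deterministic rules, of the largest error probability over all scenarios and adversaries. Our goal is to determine $\mathrm{err}$ from the provenance structure.

Randomization gains at most a factor of two. Given a randomized rule, output the states that it includes with probability greater than $1/2$. No two of these states are far. Whenever this deterministic rule errs, the randomized one errs with probability at least $1/2$.

## 3. Reputation Aggregation System

Our system places trust in sets of votes, which we call *committees*. Each scenario has its own distribution of trust. Two scenarios that must be told apart have to share trust in committees that neither of their coalitions touches.

**3.1. Trust in Committees.** Let $u=(\theta,\mathcal P)$ and $v=(\theta',\mathcal P')$ be scenarios with far states. For $B\in\mathcal P$ and $B'\in\mathcal P'$, the set

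$$C=\{i\notin B\cup B':\ K_i(\theta)\cap K_i(\theta')=\emptyset\}$$

is a *witness set*, and the triple $(u,v,C)$ is a *conflict*.

**Definition 3.1.** A *trust system* assigns a number $w_u(S)\ge0$ to every scenario $u$ and every $S\subseteq[n]$, so that

$$\sum_{S\subseteq C}\sqrt{w_u(S)\,w_v(S)}\ \ge\ 1\qquad\text{for every conflict }(u,v,C).\tag{1}$$

The *trust cost* of the provenance structure is

$$\tau(q)=\min_w\ \max_u\ \sum_S w_u(S)\,q^S .\tag{2}$$

The geometric mean is concave, so this is a convex program. Its minimum is attained by compactness. The function $\tau$ is nondecreasing in $q$. Putting weight $1$ on the empty set shows that $\tau\le1$.

**Theorem 3.2.** *For every instance of the model of Section 2,*

$$\frac{\tau(a)}{1+\tau(a)}\ \le\ \mathrm{err}\ \le\ \tau(b).$$

We prove the upper bound next and the lower bound in Section 4.

**3.2. Aggregation.** Set $\ell_i(\theta)=\sqrt{a_i}$ if $z_i\in K_i(\theta)$, and $\ell_i(\theta)=1/\sqrt{a_i}$ otherwise.

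> **Algorithm 1.** Take a trust system $w$ that is optimal for $\tau(b)$. For each scenario $u=(\theta,\mathcal P)$ and each $B\in\mathcal P$, compute the evidence against them,
> $$\Lambda(u,B)=\sum_{S:\,S\cap B=\emptyset}w_u(S)\prod_{i\in S}\ell_i(\theta).$$
> Return every state $\theta$ for which some such pair has $\Lambda(u,B)<1$.

*Proof of the upper bound.* Suppose two far states $\theta,\theta'$ are returned, through $(u,B)$ and $(v,B')$. Let $C$ be the corresponding witness set. A vote in $C$ is inaccurate for at least one of the two states, so $\ell_i(\theta)\ell_i(\theta')\ge1$ for $i\in C$. By (1) and the Cauchy–Schwarz inequality,

$$1\le\sum_{S\subseteq C}\Big(w_u(S)\prod_{i\in S}\ell_i(\theta)\Big)^{1/2}\Big(w_v(S)\prod_{i\in S}\ell_i(\theta')\Big)^{1/2}\le\sqrt{\Lambda(u,B)\Lambda(v,B')}<1 .$$

This is a contradiction, so Algorithm 1 is a rule.

Now let $u$ be the true scenario and $B$ the coalition used. Whatever the adversary does,

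$$\Lambda(u,B)\le\sum_S w_u(S)\prod_{i\in S\setminus X}\sqrt{a_i}\prod_{i\in S\cap X}\frac1{\sqrt{a_i}} .$$

Since $(1-\eta_i)\sqrt{a_i}+\eta_i/\sqrt{a_i}=b_i$, the right side has expectation at most $\tau(b)$. By Markov's inequality, the true state is omitted with probability at most $\tau(b)$. ∎

**3.3. Certificates of Vulnerability.** The dual program describes the structures that cannot be defended.

**Proposition 3.3.** *The value $\tau(q)$ is the largest total mass of a nonnegative measure $\nu$ on conflicts with the following property. There is a probability vector $\pi$ on scenarios such that*

$$\sum_{(u,v,C):\,S\subseteq C}\nu(u,v,C)\,\varphi_u\varphi_v\ \le\ q^S\sum_u\pi_u\varphi_u^2\tag{3}$$

*for all $S\subseteq[n]$ and all nonnegative vectors $\varphi$.*

*Proof.* Write (2) as the minimization of $t$ subject to (1) and to $\sum_Sw_u(S)q^S\le t$ for all $u$. Taking $t=3$, $w_u(\emptyset)=2$ and all other weights zero gives a strictly feasible point. Hence strong duality holds, with dual attainment. The Lagrangian is

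$$t\Big(1-\sum_u\pi_u\Big)+\sum\nu+\sum_S\Big[q^S\sum_u\pi_uw_u(S)-\sum_{(u,v,C):\,S\subseteq C}\nu(u,v,C)\sqrt{w_u(S)w_v(S)}\Big].$$

The brackets involve disjoint sets of variables and are positively homogeneous. The infimum is therefore $\sum\nu$ if $\pi$ sums to one and (3) holds. Otherwise it is $-\infty$. ∎

**Corollary 3.4.** *Let $K\ge1$. Each of the following conditions implies $\tau(q)\ge1/K$.*

*(a) For two fixed scenarios there is a random witness set $C$ with $\Pr(S\subseteq C)\le Kq^S$ for all $S$.*

*(b) The question is yes/no, and there is a random coalition $B$ with $\Pr(S\cap B=\emptyset)\le Kq^S$ for all $S$.*

*Proof.* In both cases let $\nu$ be $1/K$ times the law of a random conflict $(u,v,C)$, and let $\pi$ be the average of the laws of $u$ and $v$.

In case (a), inequality (3) follows from $\varphi_u\varphi_v\le(\varphi_u^2+\varphi_v^2)/2$.

In case (b), fix for each coalition a plan containing it. Take independent copies $B,B'$. Let $u$ have state $0$ and the plan of $B$, and let $v$ have state $1$ and the plan of $B'$. By independence and Cauchy–Schwarz, the left side of (3) is

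$$K^{-1}\,\mathbb E[\varphi_u\mathbf 1_{S\cap B=\emptyset}]\;\mathbb E[\varphi_v\mathbf 1_{S\cap B'=\emptyset}]\le q^S\sqrt{\mathbb E\varphi_u^2\;\mathbb E\varphi_v^2},$$

which is at most the right side of (3). ∎

## 4. General Proof of Optimality

We now show that every reliable rule, however it is computed, yields a cheap trust system. The trust weights will be rescaled squares of Fourier coefficients of the events on which the rule is safe.

**4.1. Notation and Definitions.** For $x\subseteq[n]$ let

$$\chi_i(x)=\frac{\mathbf 1_{i\in x}-\eta_i}{\sqrt{\eta_i(1-\eta_i)}},\qquad\chi_S=\prod_{i\in S}\chi_i,\qquad\hat f(S)=\mathbb E[f(X)\chi_S(X)].$$

The functions $\chi_S$ form an orthonormal basis under the law of $X$. The next lemma uses the signed product kernel of Friedgut [4].

**Lemma 4.1.** *Let $C\subseteq[n]$, and suppose that $f(x)g(y)=0$ whenever $C\subseteq x\cup y$. Then*

$$\sum_{S\subseteq C}(-1)^{|S|}\,\frac{\hat f(S)\hat g(S)}{a^S}=0 .$$

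*Proof.* Let $Y$ be an independent copy of $X$. Expanding the product shows that the sum equals

$$\mathbb E\Big[f(X)g(Y)\prod_{i\in C}\Big(1-\frac{\chi_i(X)\chi_i(Y)}{a_i}\Big)\Big].$$

If $C\subseteq X\cup Y$, then $f(X)g(Y)=0$. Otherwise some $i\in C$ lies in neither set. For this $i$ we have $\chi_i(X)=\chi_i(Y)=-\sqrt{a_i}$, so the product vanishes. ∎

**4.2. From Rules to Trust Systems.**

*Proof of the lower bound in Theorem 3.2.* Fix a rule with worst-case error $\beta$. We may assume $\beta<1$.

For a scenario $u=(\theta,\mathcal P)$, call $x\subseteq[n]$ *safe* if the output contains $\theta$ for every $B\in\mathcal P$ and every $z$ that is accurate for $\theta$ outside $x\cup B$. Let $f_u$ be the indicator of the safe sets. The adversary can force an error whenever $X$ is not safe. Therefore $m_u:=\hat f_u(\emptyset)\ge1-\beta$.

We claim that every conflict $(u,v,C)$ satisfies

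$$f_u(x)f_v(y)=0\qquad\text{whenever }C\subseteq x\cup y.\tag{4}$$

Let the conflict arise from $\theta,B$ and $\theta',B'$, and suppose $C\subseteq x\cup y$. Define $z$ as follows.

- If $K_i(\theta)\cap K_i(\theta')\neq\emptyset$, choose $z_i$ in this intersection.
- Every other $i$ belongs to $x\cup B$ or to $y\cup B'$. Choose $z_i\in K_i(\theta')$ if $i\in x\cup B$, and $z_i\in K_i(\theta)$ otherwise.

Then $z$ is accurate for $\theta$ outside $x\cup B$, and accurate for $\theta'$ outside $y\cup B'$. If $x$ were safe for $u$ and $y$ were safe for $v$, the output on $z$ would contain two far states. This proves (4).

Now define

$$w_u(\emptyset)=0,\qquad w_u(S)=\frac{\hat f_u(S)^2}{m_u^2\,a^S}\quad(S\ne\emptyset).$$

Apply Lemma 4.1 to $f_u$ and $f_v$, and isolate the term $S=\emptyset$. This gives

$$m_um_v\le\sum_{\emptyset\ne S\subseteq C}\frac{|\hat f_u(S)\hat f_v(S)|}{a^S}=m_um_v\sum_{S\subseteq C}\sqrt{w_u(S)w_v(S)} .$$

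Thus $w$ is a trust system. By Parseval's identity,

$$\sum_Sw_u(S)\,a^S=\frac{m_u-m_u^2}{m_u^2}\le\frac\beta{1-\beta}.$$

Hence $\tau(a)\le\beta/(1-\beta)$, which rearranges to the claimed bound. ∎

**4.3. Independent Mistakes.** The preceding proof lets the adversary cast the uninformed votes. In Condorcet's model these votes are simply wrong. A rule could then hope to detect manipulation by checking that mistakes have the expected frequency and pattern.

For a yes/no question, let $\mathrm{err}_{\mathrm{ind}}$ be the optimal error of a deterministic rule in the following model. Each vote is wrong independently with probability $\eta_i$. The adversary sees the votes, picks a coalition from its plan, and rewrites only the votes of that coalition.

**Theorem 4.2.** *For a yes/no question and every provenance structure, $\mathrm{err}_{\mathrm{ind}}=\mathrm{err}$.*

*Proof.* Clearly $\mathrm{err}_{\mathrm{ind}}\le\mathrm{err}$. For the converse we make the rule monotone by sorting, as Ben-Or and Linial do for coin flipping [5].

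Fix a rule $F:\{0,1\}^n\to\{0,1\}$ and a coordinate $i$. Let $z^c$ denote $z$ with its $i$th bit set to $c$. Define

$$F'(z^0)=\min\{F(z^0),F(z^1)\},\qquad F'(z^1)=\max\{F(z^0),F(z^1)\}.$$

Fix a plan $\mathcal P$. Let $G(F)$ be the set of $y$ such that $F(z)=0$ whenever $z$ agrees with $y$ outside some $B\in\mathcal P$. In state $0$, the worst-case success probability of $F$ is the probability that the honest votes lie in $G(F)$. We compare $G(F)$ and $G(F')$ on each pair $\{y^0,y^1\}$.

*If both points lie in $G(F)$, then both lie in $G(F')$.* Suppose $z$ agrees with $y^0$ or $y^1$ outside $B$. Then each of $z^0,z^1$ agrees with one of these points outside $B$. So $F$ vanishes at both, and $F'(z)=0$.

*If $y^c\in G(F)$ for some $c$, then $y^0\in G(F')$.* Suppose $z$ agrees with $y^0$ outside $B$. If $i\in B$, then $F$ vanishes at both $z^0$ and $z^1$. If $i\notin B$, then $z=z^0$ and $F(z^c)=0$. In either case $F'(z)=0$.

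In state $0$ the point $y^0$ is more likely than $y^1$, so sorting does not reduce the success probability. The argument for state $1$ is symmetric.

Every sorting step that changes $F$ increases $\sum_zF(z)\sum_jz_j$. Repeated sorting therefore ends at a monotone rule that is at least as good as $F$. Against a monotone rule, the best use of an uninformed vote is to cast it wrongly. The error of this rule is thus the same in the two models. ∎

**4.4. The Jury Theorem.** Consider a sequence of instances, indexed by $t$, in which all $\eta_i$ equal a fixed $\eta$. Define

$$q^*=\sup\{q\in(0,1):\ \tau_t(q)\to0\},\qquad\sup\emptyset=0 .$$

**Corollary 4.3.** *We have $\mathrm{err}_t\to0$ if $2\sqrt{\eta(1-\eta)}<q^*$, and $\mathrm{err}_t\not\to0$ if $\eta/(1-\eta)>q^*$. Consequently:*

1. *the error tends to zero for every $\eta\in(0,1/2)$ if and only if $q^*=1$;*
2. *the error tends to zero for some $\eta\in(0,1/2)$ if and only if $q^*>0$.*

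*For yes/no questions the same statements hold with independent mistakes.*

*Proof.* Combine Theorems 3.2 and 4.2 with the monotonicity of $\tau_t$. ∎

In terms of the log-odds $h=\log((1-\eta)/\eta)$, we have $a=e^{-h}$ and $b=1/\cosh(h/2)$. Put $h^*=\log(1/q^*)$. The critical log-odds then lies between $h^*$ and $2\operatorname{arccosh}(e^{h^*})\le2h^*+\log4$.

**4.5. Real-Valued Scores.** Suppose now that one item has quality $\mu\in\mathbb R$. The honest ratings are $\mu+\xi_i$, where the $\xi_i$ are independent and satisfy $\mathbb Ee^{\lambda\xi_i}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The adversary sees these ratings, picks a coalition from its plan, and rewrites the ratings of that coalition. Let $\tau$ be the trust cost of the yes/no question with the same plans.

**Theorem 4.4.** *Fix $h>0$ and $\sigma>0$, and put $\tau=\tau(e^{-h})$.*

1. *Some estimator satisfies $|\hat\mu-\mu|\le\sigma\sqrt{2h}$ with probability at least $1-2\tau$, for every quality, noise law, plan and attack.*
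2. *For every deterministic estimator there are a quality, an i.i.d. noise law as above, a plan and an attack under which*
$$|\hat\mu-\mu|\ge\sigma\sqrt{(h/2)\tanh(h/2)}$$
*with probability at least $\tau/(1+\tau)$.*

The ratio of the two radii is less than $3$ for $h\ge1$, and it tends to $2$ as $h\to\infty$.

*Proof.* (1) Let $w$ be optimal for $\tau(e^{-h})$, and let $\lambda=\sqrt{2h}/\sigma$. Accept a real number $m$ if, for some plan $\mathcal P$ and some $B\in\mathcal P$, both sums

$$\sum_{S\cap B=\emptyset}w_{(0,\mathcal P)}(S)\prod_{i\in S}e^{\lambda(z_i-m)-2h},\qquad\sum_{S\cap B=\emptyset}w_{(1,\mathcal P)}(S)\prod_{i\in S}e^{\lambda(m-z_i)-2h}$$

are less than $1$. We have $\mathbb Ee^{\pm\lambda\xi_i-2h}\le e^{-h}$. As in Section 3.2, it follows that $\mu$ is accepted with probability at least $1-2\tau$.

Suppose that $m$ and $m'$ are both accepted and $m'-m\ge4h/\lambda$. Take the first sum for $m$ and the second sum for $m'$. Their factors at each vote have product $e^{\lambda(m'-m)-4h}\ge1$. The Cauchy–Schwarz step of Section 3.2 then contradicts (1).

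The accepted set therefore has diameter at most $4h/\lambda=2\sigma\sqrt{2h}$. Return the midpoint of its closed convex hull, or $0$ if it is empty.

(2) Put $\eta=1/(1+e^h)$, so that $a=e^{-h}$ and $1-2\eta=\tanh(h/2)$. The Kearns–Saul inequality [6, 7] states that a Bernoulli variable $Z$ of mean $\eta$ satisfies

$$\mathbb Ee^{\lambda(Z-\eta)}\le\exp\Big(\frac{(1-2\eta)\lambda^2}{4h}\Big)\qquad\text{for all real }\lambda.$$

Choose $s>0$ with $s^2(1-2\eta)=2h\sigma^2$. Multiply the votes on a yes/no question with independent mistakes by $s$. This produces admissible ratings, of quality $\eta s$ in state $0$ and $(1-\eta)s$ in state $1$.

Comparing $\hat\mu$ with $s/2$ gives a yes/no rule. By Theorems 3.2 and 4.2, this rule errs with probability at least $\tau/(1+\tau)$ under some attack. When it errs,

$$|\hat\mu-\mu|\ge\frac{s(1-2\eta)}2=\sigma\sqrt{(h/2)\tanh(h/2)}.\qquad∎$$

## 5. Evaluation on Specific Structures

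In this section all votes have the same $\eta$. The question is yes/no, except in Section 5.2.

**5.1. Single-Use Credentials.** Suppose that every controlled vote consumes a distinct credential from a list specific to that vote. The coalitions are then the independent sets of a transversal matroid. Nested quotas on regions and subregions also define a matroid. For a matroid on $[n]$ with rank function $r$, put

$$d(p)=\max_{S\subseteq[n]}\big(p|S|-r(S)\big)\ge0 .$$

**Corollary 5.1.** *Let the coalitions be the independent sets of a matroid, grouped into plans in any way. Let $\eta=1/2-\gamma$ with $0<\gamma\le1/4$. Then*

$$\tfrac12e^{-3d(4\gamma)}\ \le\ \mathrm{err}_{\mathrm{ind}}=\mathrm{err}\ \le\ e^{-\gamma\,d(\gamma/2)} .$$

*The upper bound is achieved by a simple majority on a set attaining $d(\gamma/2)$.*

*Proof.* Let $S$ attain $d(\gamma/2)$. Then $r(S)\le\gamma|S|/2$ and $|S|\ge2d(\gamma/2)/\gamma$. The majority on $S$ can fail only if at most $(1/2+\gamma/2)|S|$ of its votes are informed. Hoeffding's inequality bounds this probability by $e^{-\gamma^2|S|/2}\le e^{-\gamma d(\gamma/2)}$.

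For the lower bound put $p=1-a$. Then $p\le4\gamma$ and $a\ge1/3$. We use two published facts.

- By Edmonds [8], the largest value of $\sum_ix_i$ over points of the matroid polytope with all $x_i\le p$ is $\min_S(r(S)+p(n-|S|))=pn-d(p)$.
- By Chekuri, Vondrák and Zenklusen [9], for every $x$ in that polytope there is a random independent set $B$ with $\Pr(S\cap B=\emptyset)\le\prod_{i\in S}(1-x_i)$ for all $S$.

Take $x$ attaining the maximum in the first fact. Since $1-x_i=a+(p-x_i)\le a\,e^{(p-x_i)/a}$, we get

$$\Pr(S\cap B=\emptyset)\le e^{d(p)/a}\,a^{|S|}\le e^{3d(4\gamma)}\,a^{|S|}.$$

Now apply Corollary 3.4(b) and Theorems 3.2 and 4.2. ∎

Along a sequence of matroids, vanishing error thus requires $d(4\gamma)\to\infty$, and it is guaranteed by $d(\gamma/2)\to\infty$. A majority on one well-chosen set is optimal up to a constant factor in the margin $\gamma$. That set can be found by submodular minimization.

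**5.2. Colluding Accounts and Many Items.** Let $N$ accounts each vote on $m$ yes/no items. An adaptive adversary controls at most $c<N/2$ accounts. Put $\alpha=1-2c/N$, and call two states far if they differ on at least $k$ items, where $1\le k\le m$.

Fix two states that differ exactly on a set $T$ of $k$ items. For a uniformly random set $U$ of $\alpha N$ accounts, $U\times T$ is a witness set. It contains a given $S$ with probability at most $\alpha^{|S|/k}$. By Corollary 3.4(a), $\mathrm{err}\ge1/2$ whenever $a^k\ge\alpha$.

In the other direction, let $s=\lceil\alpha N/2\rceil$. In every scenario, give weight $1/\binom{\alpha N}s$ to each committee formed by $s$ accounts and $k$ items. This is a trust system, and it shows that

$$\tau(q)\le m^k(2q^k/\alpha)^s .$$

Hence $\mathrm{err}\le m^k2^{-\alpha N/2}$ whenever $b^k\le\alpha/4$.

For $\eta\le1/4$ and sufficiently many accounts, the least attainable $k$ is therefore of order $1+\log(1/\alpha)/\log(1/\eta)$, provided $m$ exceeds this order. It does not grow with $m$.

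**5.3. Sharpness.** Both conditions in Corollary 4.3 are essentially best possible in terms of $q^*$.

*The sufficient condition is exact.* Fix $q_0\in(0,1)$. Take an odd number $M$ of blocks, each with an even number $t$ of votes, where $M^{1/t}\to1/q_0$. An adaptive adversary controls any $(M-1)/2$ blocks.

The minimal witness sets are the single blocks. Weight $1$ on every block, together with Corollary 3.4(a), gives $\tau(q)=\min\{1,Mq^t\}$. So $q^*=q_0$.

Suppose $b>q_0$. A given block has exactly $t/2$ uninformed votes with probability at least $b^t/(t+1)$. Such a block therefore exists with probability tending to one. Obtain $Y$ from $X$ by complementing it inside the first such block, and let $Y=X$ if there is none.

This map preserves the law of $X$. When such a block exists, $X\cup Y$ contains a witness set. By (4), $X$ and $Y$ cannot then be safe for states $0$ and $1$ respectively. Hence $\liminf\mathrm{err}\ge1/2$.

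*The necessary condition is within a factor of two.* Let an adaptive adversary control any $\lfloor\varepsilon n\rfloor$ votes, where $0<\varepsilon<1/2$. The minimal witness sets are all sets of size $n'=n-2\lfloor\varepsilon n\rfloor$.

Corollary 3.4(a) gives $\tau(q)=1$ for $q\ge n'/n$. Weight $1/\binom{n'}s$ on all $s$-sets gives $\limsup\tau(q)\le(q/(1-2\varepsilon))^s$ for every fixed $s$. So $q^*=1-2\varepsilon$.

Simple majority succeeds for $\eta<q^*/2$, while Corollary 4.3 excludes $\eta>q^*/(1+q^*)$. These two values agree within a factor of two, and so do their distances from $1/2$.

**5.4. Static and Adaptive Coalitions.** The dependence of $w_u$ on the plan is essential. Let $N=2^{t^2}$. Take $N$ blocks $T_1,\dots,T_N$ of $t$ votes each, and a further set $R$ of $2N$ votes. Let $R_1,\dots,R_N\subset R$ be the positive positions of distinct nonconstant rows of a Sylvester–Hadamard matrix of order $2N$. The coalitions are

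$$B_j=R_j\cup\bigcup_{l\ne j}T_l,\qquad B_j'=R\setminus R_j .$$

The pair $B_j,B_j'$ has witness set $T_j$. Every other pair leaves at least $N/2$ votes uncovered.

Against a static adversary, let each scenario put weight $1$ on its own witness sets. Then $\tau(q)\le q^t+2Nq^{N/2}$, so $q^*=1$. Against an adaptive adversary, a random block $T_j$ gives $\tau(q)\ge\min\{1,Nq^t\}$, so $q^*=0$.

The same coalitions are thus harmless at every fixed $\eta<1/2$ when chosen in advance, and defeat every rule at every fixed $\eta>0$ when chosen adaptively.

## 6. Related Work

Iterative trust methods [1, 2] motivate our question. Without collusion, the optimal yes/no rule is the weighted majority of Nitzan and Paroush [10]. Hirt and Maurer [3] introduced general adversary structures for noiseless parties. Their covering condition is the limiting case of our program: $\tau(q)\to0$ as $q\to0$ exactly when no witness set is empty. Coalitions that see the honest bits before acting go back to Ben-Or and Linial [5], whose monotonization we adapt in Theorem 4.2. Letting an adversary reduce the noise follows the semirandom models of Feige and Kilian [11].

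Guarantees for adversarial crowdsourcing and robust estimation usually limit the number of corrupted users or entries [12, 13, 14, 15]. This includes recent minimax rates near the breakdown point [16]. Several of these works give efficient algorithms, which we do not provide in general. We know of no earlier two-sided bound on the optimal error of noisy voting for arbitrary families of coalitions.

For a yes/no question with one plan, averaging the weights of the two states turns (2) into Talagrand's fractional covering program [17]. Its dual solutions are spread measures. The theorems of Frankston, Kahn, Narayanan and Park [18] and of Park and Pham [19] compare such programs with the event that one random set contains a member of a family. They lose a logarithmic factor, which is necessary for that event. Our bounds avoid this loss because a conflict involves two noise sets, which an attack may correlate.

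Covering by several typical sets is the subject of Talagrand's discrete convexity conjecture [17]. Hua, Song and Tudose [20] proved a weak form with three sets, and a recent preprint [21] proves the conjecture with a universal number of sets. The kernel in Lemma 4.1 is Friedgut's [4]. We recall that it has also been applied to the fractional form of this conjecture, although we cannot give a reference. We claim no novelty for that lemma or for its covering consequence for a single family.

With several scenarios, conditions (1) and (3) have the shape of the minimax and spectral forms of the quantum adversary bound [22, 23], with committees in place of single queries. Our contribution is to show that this program governs collusion in noisy voting, in both directions and for every provenance structure.

## 7. Conclusions

One convex program bounds the reliability of a rating system from both sides, with no loss that depends on the size of the system. Every reliable rule yields a trust system, and every trust system yields an explicit rule that works for somewhat more competent voters. This decides exactly which provenance structures admit a jury theorem in our model.

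Three questions remain open. Closing the gap between $a$ and $b$ requires a finer invariant than $q^*$. We have proved the equivalence with independent mistakes only for yes/no questions. Finally, it would be useful to find structures beyond matroids for which a nearly optimal rule can be computed efficiently.

## References

[1] M. Allahbakhsh and A. Ignjatovic. An iterative method for calculating robust rating scores. *IEEE Trans. Parallel Distrib. Syst.*, 26, 2015.

[2] M. Rezvani, A. Ignjatovic, and E. Bertino. A provenance-aware multi-dimensional reputation system for online rating systems. CERIAS Tech Report 2017-2.

[3] M. Hirt and U. Maurer. Player simulation and general adversary structures in perfect multiparty computation. *J. Cryptology*, 13, 2000.

[4] E. Friedgut. On the measure of intersecting families, uniqueness and stability. *Combinatorica*, 28, 2008.

[5] M. Ben-Or and N. Linial. Collective coin flipping. In *Randomness and Computation*, 1989.

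[6] M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. In *UAI*, 1998.

[7] D. Berend and A. Kontorovich. On the concentration of the missing mass. *Electron. Commun. Probab.*, 18, 2013.

[8] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[9] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

[10] S. Nitzan and J. Paroush. Optimal decision rules in uncertain dichotomous choice situations. *Int. Econ. Rev.*, 23, 1982.

[11] U. Feige and J. Kilian. Heuristics for semirandom graph problems. *J. Comput. Syst. Sci.*, 63, 2001.

[12] J. Steinhardt, G. Valiant, and M. Charikar. Avoiding imposters and delinquents: adversarial crowdsourcing and peer prediction. arXiv:1606.05374.

[13] Q. Ma and A. Olshevsky. Adversarial crowdsourcing through robust rank-one matrix completion. arXiv:2010.12181.

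[14] L. Hu and O. Reingold. Robust mean estimation on highly incomplete data with arbitrary outliers. arXiv:2008.08071.

[15] Z. Liu, J. Park, T. Rekatsinas, and C. Tzamos. On robust mean estimation under coordinate-level corruption. arXiv:2002.04137.

[16] T. Peng and M. Neykov. Minimax rates for robust Gaussian mean estimation near the breakdown point under constraints. arXiv:2610.36283.

[17] M. Talagrand. Are many small sets explicitly small? In *STOC*, 2010.

[18] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.*, 194, 2021.

[19] J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.*, 37, 2024.

[20] D. Hua, A. Song, and S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908.

[21] OpenAI. Talagrand's discrete-convexity conjecture. Preprint, github.com/openai/math, 2026.

[22] H. Barnum, M. Saks, and M. Szegedy. Quantum query complexity and semi-definite programming. In *CCC*, 2003.

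[23] R. Špalek and M. Szegedy. All quantum adversary methods are equivalent. *Theory of Computing*, 2, 2006.
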